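\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\Id}{\mathbf I}
\newcommand{\Ob}{\mathcal O}
\newcommand{\CN}{\mathcal{CN}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\begin{document}

\title{A Short Proof of the Free Entropy Formula for Joint Active User Detection and Channel Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the free entropy of joint active user detection (AUD) and channel estimation (CE) with Gaussian pilots, several receive antennas and several user groups. Jiang, Wang and Poor derived a formula for it by the replica method, assuming self-averaging, replica symmetry and the replica trick. We give a short proof that needs none of these assumptions. We add a Gaussian side channel, charge a log-determinant penalty for its strength, and show that the minimum of the penalized mutual information barely changes when one pilot symbol is added. Minimality supplies both the fixed-point equation and the concentration of the error matrix. Beyond elementary information inequalities, the proof uses only the I-MMSE relation and the Efron--Stein inequality. We also prove that the maximizer in the formula, when unique, is the limiting error matrix of the Bayes-optimal receiver.
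\end{abstract}

\section{Introduction}

In grant-free massive access, a base station (BS) must learn from non-orthogonal pilots which devices are active and what their channels are. This joint AUD and CE task is a compressed sensing problem with a row-sparse matrix signal, commonly solved by approximate message passing (AMP) \cite{LY}. State evolution describes the error that AMP reaches, but it does not say whether another receiver could do better.

That question is governed by the free entropy. Following replica calculations for related linear models \cite{Tanaka,ZBK}, Jiang, Wang and Poor \cite[Theorem~1]{JWP} expressed the free entropy of a multi-group system through an explicit function of an error matrix. Their derivation introduces $n$ replicas and six families of matrix parameters, imposes replica symmetry, continues to $n=0$, and evaluates a saddle point. The unproved steps are hypotheses of their theorem.

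Rigorous proofs exist for neighboring models. For scalar signals, Reeves and Pfister \cite{RP} proved the replica formula under a single-crossing condition, and Barbier \emph{et al.} \cite{BMDK} proved it for discrete priors by spatial coupling. Adaptive interpolation \cite{BM,BKMMZ} builds a path recursively or from a differential equation, and averages over a perturbation to make the overlap concentrate. It was extended to vector-valued signals in \cite{Aubin} under a technical assumption, which the methods of \cite{BR,Reeves} circumvent. Another route identifies the limit as a weak or viscosity solution of a Hamilton--Jacobi equation \cite{Mourrat,CX,DM}. A further interpolation argument, applied to inference in Gaussian channels, appears in \cite{Interp}. We know of no published rigorous proof for the model of \cite{JWP}, although these methods can be expected to extend to it.

In this paper we replace the replica calculation by a telescoping sum. Our contributions are the following.
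\begin{itemize}
\item First, we prove the formula of \cite{JWP} unconditionally, for arbitrary group covariances and with an explicit error bound.
\item Second, the proof works at finite size and consists of three short lemmas and one minimization. It needs no saddle-point evaluation, differential equation for a path, average over perturbations, or uniqueness theorem for a partial differential equation.
\item Third, we identify the variable in the formula with the limiting mean square error (MSE) matrix whenever the maximizer is unique.
\end{itemize}

Several ingredients are borrowed. The closest work is \cite{RP}, from which we take the idea of adding one measurement at a time and comparing its information with a Gaussian bound. Lemma~\ref{L1} has a scalar counterpart in \cite[Lemma~11]{RP}. Trading measurements against a side channel is the interpolation idea of \cite{KM,BM}. Our minimum is a finite-size Hopf--Lax formula, and obtaining concentration at a point of contact with a smooth function is an idea from \cite{Mourrat,DM}. Lemma~\ref{L2} is a one-step relative of the variance inequality of \cite{Reeves}, and Lemma~\ref{L3} is a conditional central limit theorem of the kind in \cite{DF,CCLT}. What we add is the direct comparison of successive minima in Proposition~\ref{P1}, together with short proofs of the lemmas in the form that it needs.

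\section{System Model}
\subsection{Massive Random Access Scenario}

We use the model of \cite{JWP}. A BS with $M$ antennas serves $N=GK$ single-antenna users, arranged in $G$ groups of size $K$. A user is active with probability $\rho$, and channels in group $g$ have covariance $\mathcal C_g\succeq0$. The effective channels $s_{gk}\in\mathbb C^M$ are independent, with laws
\[
P_g=(1-\rho)\delta_0+\rho\,\CN(0,\mathcal C_g).
\]
Let $S\in\mathbb C^{N\times M}$ have rows $s_{gk}^T$, and let $P_S$ be its law. Over $T$ pilot symbols the BS receives
\begin{equation}\label{model}
Y=FS+W.
\end{equation}
Here $S,F,W$ are independent, the known pilot matrix $F\in\mathbb C^{T\times N}$ has i.i.d.\ $\CN(0,1/T)$ entries, and $W$ has i.i.d.\ $\CN(0,\sigma_w^2)$ entries with $\sigma_w>0$. The partition function of the posterior is
\[
Z=p(Y\mid F)=\int P_S(dS')\,(\pi\sigma_w^2)^{-TM}e^{-\|Y-FS'\|^2/\sigma_w^2}.
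\]

We let $K,T\to\infty$ with $T/K\to\alpha\in(0,\infty)$, all other parameters being fixed, and we assume $\alpha/2\le T/K\le2\alpha$ throughout. The letter $C$ denotes constants that depend only on the fixed parameters. Logarithms are natural, $\|\cdot\|$ is the Euclidean or Frobenius norm, and ``standard'' noise has i.i.d.\ $\CN(0,1)$ entries.

\emph{Remark}: The matrices $\mathcal C_g$ may be singular and need not commute, so both the isotropic and the spatially correlated channels of \cite{JWP} are included. The proof uses only that the users are independent and have finite fourth moments.

\section{Free Entropy Analysis of Joint AUD and CE}
\subsection{Free Entropy Function}

For an $M\times M$ matrix $\mathcal E\succeq0$, put $\Sigma=\sigma_w^2\Id+G\mathcal E/\alpha$. The free entropy function of \cite[Eq.~(7)]{JWP} is
\begin{align}
\Phi(\mathcal E)={}&-\Tr\Big(\Sigma^{-1}\Big(\sum_g\rho\,\mathcal C_g-G\mathcal E\Big)\Big)-\alpha M-\alpha\log\det\Sigma\nonumber\\
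&+\sum_g\E\log\int P_g(dx)\exp\Big(-x^H\Sigma^{-1}x+2\Re\big[x^H(\Sigma^{-1}s_g+\Sigma^{-1/2}z)\big]\Big),\label{Phi}
\end{align}
where $s_g\sim P_g$ and $z$ is independent standard noise.

\begin{theorem}\label{T1}
The function $\Phi$ attains its maximum over $\mathcal E\succeq0$, and
\[
\Big|\frac1K\E\log Z+\alpha M\log\pi-\max_{\mathcal E\succeq0}\Phi(\mathcal E)\Big|\le C\Big(K^{-1/16}+\Big|\frac TK-\alpha\Big|\Big),
\qquad \Var\Big(\frac1K\log Z\Big)\le\frac CK.
\]
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{aT1}.\end{IEEEproof}

This is \cite[Theorem~1]{JWP} with the replica hypotheses removed and the extremum identified as a global maximum. The calculation there also normalizes the exponent by $K$, and discards the constant $\alpha M\log\pi$ at the end. Division by $G$ gives the free entropy per user.

\subsection{Derivation via a Penalized Side Channel}\label{side}

Let $X=S^T/\sigma_w$, with columns $x_1,\dots,x_N\in\mathbb C^M$. After transposing and rescaling \eqref{model}, pilot symbol $\tau$ yields
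\[
y_\tau=Xf_\tau+w_\tau,\qquad f_\tau\sim\CN(0,\Id_N/T),\quad w_\tau\sim\CN(0,\Id_M).
\]
For $0\le t\le T$ and $B\succeq0$, let $\Ob=\Ob_{t,B}$ consist of the pairs $(f_\tau,y_\tau)_{\tau\le t}$ and the side observation $B^{1/2}X+W_0$, where $W_0$ is independent standard noise. Define
\[
J_t(B)=I(X;\Ob),\qquad D=X-\E[X\mid\Ob],\qquad E=E_t(B)=\frac1T\,\E DD^H .
\]
Let $X'$ be a posterior sample, independent of $X$ given $\Ob$, and put $D'=X'-\E[X\mid\Ob]$. We measure the failure of concentration by
\[
\epsilon=\epsilon_t(B)=\frac1T\,\E\big(\|DD^H-TE\|+\|DD'^H\|\big).
\]

We use the following standard facts.
\begin{enumerate}
\item The circular Gaussian law maximizes entropy for a given covariance \cite{CT}. In particular, $I(\xi;\xi+z)\le\log\det(\Id+\operatorname{Cov}\xi)$ for independent standard noise $z$.

\item For a unit vector $a$ and $\delta>0$, adjoining $v=\sqrt\delta X^Ha+z$ to $\Ob_{t,B}$ is equivalent, by sufficiency, to observing $\Ob_{t,B+\delta aa^H}$. Hence $J_t(B)$ increases with $t$ and $B$, while $E_t(B)$ decreases. Also $E_t(B)\preceq C\Id$.

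\item The I-MMSE relation \cite[Theorem~2]{GSV}, in complex form, states that
$I(\xi;\sqrt\delta\xi+z)=\int_0^\delta\E\|\xi-\E[\xi\mid\sqrt\theta\xi+z]\|^2d\theta$ whenever $\E\|\xi\|^2<\infty$. Applied conditionally, it shows that $J_t(B+\delta aa^H)$ is an integral of the nonincreasing function $Ta^HE_t(B+\delta aa^H)a$ of $\delta$. Therefore $J_t$ is Lipschitz in $B$, and
\begin{equation}\label{gap}
\Gamma_a(\delta):=T\delta\,a^HE_t(B)a-\big[J_t(B+\delta aa^H)-J_t(B)\big]\ge0
\end{equation}
for $\delta$ of either sign, provided $B+\delta aa^H\succeq0$.

\item Given $X$, the pairs $(f_\tau,y_\tau)$ are i.i.d.\ and independent of the side observation. Since conditioning reduces entropy,
\begin{equation}\label{dim}
J_{t+1}(B)-J_t(B)\le J_t(B)-J_{t-1}(B).
\end{equation}

\item The Efron--Stein inequality \cite[Theorem~3.1]{BLM} states that a square-integrable function $\psi$ of independent blocks satisfies $\Var\psi\le\sum_j\E(\psi-\psi^{(j)})_+^2$, where $\psi^{(j)}$ is obtained by resampling block $j$.
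\end{enumerate}

The first lemma gives self-averaging.

\begin{lemma}\label{L1}
Let $A$ be a deterministic matrix with $M$ columns and at most $M+1$ rows (possibly none), with $\|A\|^2\le2M+1$. For $t\le T$ and standard noise $W_0$ of matching size,
\[
\Var\log p(y_1,\dots,y_t,AX+W_0\mid f_1,\dots,f_t)\le CT.
\]
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{aL1}.\end{IEEEproof}

The second says that a small gap in \eqref{gap} forces concentration. By polarization, we can fix a finite set $\mathcal U$ of unit vectors such that $\|A\|\le C\max_{a\in\mathcal U}|a^HAa|$ for every complex $M\times M$ matrix $A$.

\begin{lemma}\label{L2}
For $t\le T$, $0\preceq B\preceq2\Id$ and $0<\delta\le1$,
\[
\epsilon\le\frac C{T\delta}\Big(\sqrt T+\max_{a\in\mathcal U}\Gamma_a(\delta)\Big).
\]
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{aL2}.\end{IEEEproof}

The third says that concentration determines the information in the next pilot symbol.

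\begin{lemma}\label{L3}
For $t<T$ and $B\succeq0$,
\[
0\le\log\det(\Id+E)-\big[J_{t+1}(B)-J_t(B)\big]\le C\epsilon^{1/4}.
\]
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{aL3}.\end{IEEEproof}

For $R\succ0$ define the penalty
\[
L(R)=\Tr R-\log\det R-M.
\]
It is nonnegative, vanishes at $\Id$, and has compact sublevel sets. The lemmas allow us to exchange all pilot symbols for a side channel.

\begin{proposition}\label{P1}
For $1\le\ell\le T$ and $0\preceq B_0\preceq\Id$,
\[
\Big|J_\ell(B_0)-\min_{R\succ0}\big\{J_0(B_0+\ell R/T)+\ell L(R)\big\}\Big|\le CT^{15/16}.
\]
\end{proposition}
\begin{IEEEproof}See Appendix~\ref{aP1}.\end{IEEEproof}

Theorem~\ref{T1} is the case $\ell=T$, $B_0=0$, after a change of variable.

\subsection{Prediction of the Bayes-Optimal MSE}

The next result is not needed for Theorem~\ref{T1}. It justifies reading the variable $\mathcal E$ as an MSE matrix.

\begin{theorem}\label{T2}
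Suppose that $\Phi$ has a unique maximizer $\mathcal E^\star$, and let $\hat s_{gk}=\E[s_{gk}\mid Y,F]$. Then
\[
\frac1N\sum_{g,k}(\hat s_{gk}-s_{gk})(\hat s_{gk}-s_{gk})^H\longrightarrow\mathcal E^\star\quad\text{in }L^1.
\]
If the $\hat s_{gk}$ are instead taken from a posterior sample, the limit is $2\mathcal E^\star$.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{aT2}.\end{IEEEproof}

The statement in \cite{JWP} describes $\mathcal E$ through a posterior sample, whereas its derivation uses the error of the posterior mean. Theorem~\ref{T2} covers both readings.

\section{Conclusion}

We have proved the free entropy formula for joint AUD and CE without replica assumptions. The side channel is chosen by a minimization, and this choice makes the error matrix concentrate at the one place where concentration is needed. We have not tried to optimize the exponent $1/16$. The MSE at parameters with several maximizers, and the convergence of AMP, are not addressed here.

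\appendices

\section{Proof of Theorem~\ref{T1}}\label{aT1}

Let $I_g(R)=I(s_g;R^{1/2}s_g/\sigma_w+z)$, so that $J_0(R)=K\sum_gI_g(R)$. The map $\mathcal E\mapsto R=\sigma_w^2\Sigma^{-1}$ is a bijection from $\{\mathcal E\succeq0\}$ onto $\{0\prec R\preceq\Id\}$.

With $v=\Sigma^{-1/2}s_g+z$, the exponent in \eqref{Phi} equals $\|v\|^2-\|v-\Sigma^{-1/2}x\|^2$. The $g$th expectation in \eqref{Phi} is therefore
\[
\E\|v\|^2+M\log\pi-h(v)=\rho\Tr(\Sigma^{-1}\mathcal C_g)-I_g(R).
\]
Since $\Tr(\Sigma^{-1}G\mathcal E)=\alpha(M-\Tr R)$, we obtain
\begin{equation}\label{change}
\Phi(\mathcal E)=-\Big\{\sum_gI_g(R)+\alpha L(R)\Big\}-\alpha M\log(e\sigma_w^2).
\end{equation}
The expression in braces attains its minimum over $R\succ0$. Every minimizer satisfies $R\preceq\Id$, because lowering an eigenvalue greater than $1$ to $1$ decreases $L$ and does not increase any $I_g$.

On the other hand, $\E\log Z=-h(Y\mid F)=-J_T(0)-TM\log(\pi e\sigma_w^2)$. Proposition~\ref{P1} gives
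\[
\frac1K\E\log Z=-\min_{R\succ0}\Big\{\sum_gI_g(R)+\frac TKL(R)\Big\}-\frac TKM\log(\pi e\sigma_w^2)+O(K^{-1/16}).
\]
The minimum is a finite concave function of $T/K\in(0,\infty)$, hence locally Lipschitz. Comparison with \eqref{change} proves the first bound. The second is Lemma~\ref{L1} with $t=T$ and no side observation. \hfill\IEEEQED

\section{Proof of Lemma~\ref{L1}}\label{aL1}

Write $\mathcal AX=(Xf_1,\dots,Xf_t,AX)$ and $\omega=(w_1,\dots,w_t,W_0)$. Up to a constant, the log-likelihood is
\[
\psi=\log\int P_X(dX')\,e^{-\mathcal H(X')},\qquad \mathcal H(X')=\|\omega+\mathcal A(X-X')\|^2.
\]
It is square integrable, since $-\int\mathcal H\,dP_X\le\psi\le0$. It depends on $t+2N\le CT$ independent blocks: the pairs $(f_\tau,w_\tau)$, the columns of $W_0$, and the columns of $X$.

Resample one block, and mark the new quantities with a tilde. By Jensen's inequality, $\psi-\tilde\psi$ is at most the average of $\tilde{\mathcal H}-\mathcal H$ under the original posterior. By Efron--Stein, it thus suffices to show
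\[
\E\big(\tilde{\mathcal H}(X')-\mathcal H(X')\big)_+^2\le C,
\]
where $X'$ is a sample of the original posterior. Replacing $X$ by $X'$ preserves the joint law of the signal, the pilots and the observations. Hence $X'$ has the law of $X$, and the residual $\omega'=\omega+\mathcal A(X-X')$ is standard noise independent of $\mathcal A$.

A pair $(f_\tau,w_\tau)$, or column $i$ of $W_0$, enters only one nonnegative summand of $\mathcal H$. In these cases $\tilde{\mathcal H}-\mathcal H$ is at most
\[
\|\tilde w+(X-X')\tilde f\|^2\qquad\text{or}\qquad\|\tilde w+A(x_i-x_i')\|^2,
\]
respectively. Both have bounded second moment, because $(\tilde f,\tilde w)$ is independent of $(X,X')$ and $\E\|X\|^4\le CT^2$.

For the block $x_i$, put $d=\tilde x_i-x_i$ and let $\mathcal A_i$ be the restriction of $\mathcal A$ to column $i$. Then
\[
\tilde{\mathcal H}-\mathcal H=2\Re\big[d^H\mathcal A_i^*\omega'\big]+\|\mathcal A_id\|^2.
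\]
Given $\mathcal A$, the vector $\mathcal A_i^*\omega'$ is centered Gaussian with covariance $\mathcal A_i^*\mathcal A_i=\sum_{\tau\le t}|f_{\tau i}|^2\,\Id+A^HA$, whose norm has bounded second moment. Also $d$ is independent of $\mathcal A$, and $\E\|d\|^4\le C$. The Cauchy--Schwarz inequality finishes the proof. \hfill\IEEEQED

\section{Proof of Lemma~\ref{L2}}\label{aL2}

Fix $a\in\mathcal U$. Put $\xi=D^Ha$, $\xi'=D'^Ha$ and $v=\sqrt\delta X^Ha+z$, so that
\[
\Gamma:=\Gamma_a(\delta)=\delta\,\E\|\xi\|^2-I(X;v\mid\Ob).
\]
By the choice of $\mathcal U$, it suffices to prove
\begin{equation}\label{two}
\delta\,\E|\xi^H\xi'|\le2\Gamma+1,\qquad \delta\,\E\big|\|\xi\|^2-\E\|\xi\|^2\big|\le2\Gamma+C\sqrt T.
\end{equation}

Let $\Lambda=\E[\xi\xi^H\mid\Ob]$ have eigenvalues $\lambda_j$, and put $r=\delta\|\Lambda\|$. The Gaussian entropy bound and the inequality $x-\log(1+x)\ge x^2/(2+2x)$ for $x\ge0$ give
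\[
\Gamma\ge\E\sum_j\big[\delta\lambda_j-\log(1+\delta\lambda_j)\big]\ge\E\frac{r^2}{2(1+r)}\ge\frac{\E r-1}2.
\]
Since $\E[|\xi^H\xi'|^2\mid\Ob]=\|\Lambda\|^2$, the first bound in \eqref{two} follows.

For the second, let $q(\cdot\mid\Ob)$ be the density of $\CN(\E[v\mid\Ob],\Id_N)$, and set
\[
\eta=\log\frac{p(v\mid\Ob)}{q(v\mid\Ob)}=\log p(v\mid\Ob)+N\log\pi+\|\sqrt\delta\xi+z\|^2.
\]
Then $\E\eta=\Gamma$ and $\E e^{-\eta}=1$. As $|\eta|\le\eta+2e^{-\eta}$, we get $\E|\eta-\E\eta|\le2\Gamma+2$. Expanding the square,
\[
\delta\|\xi\|^2=\eta-\log p(v\mid\Ob)-\|z\|^2-2\sqrt\delta\,\Re[\xi^Hz]-N\log\pi.
\]
The term $\log p(v\mid\Ob)$ is a difference of two log-likelihoods covered by Lemma~\ref{L1}: one with $A=B^{1/2}$, and one with the row $\sqrt\delta a^H$ appended. Its variance is therefore at most $CT$. The next two terms have variances $N$ and $2\delta\,\E\|\xi\|^2$, also at most $CT$. Centering and taking $L^1$ norms proves the second bound. \hfill\IEEEQED

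\section{Proof of Lemma~\ref{L3}}\label{aL3}

Write $(f,w)=(f_{t+1},w_{t+1})$. Let $\gamma_Q$ denote the density of $\CN(0,Q)$, let $\gamma=\gamma_{\Id+E}$, and let $p$ be the random conditional density of $Df+w$ given $(\Ob,f)$. Then
\[
J_{t+1}(B)-J_t(B)=\E h(p)-M\log(\pi e),
\]
so the quantity to be bounded is $h(\gamma)-\E h(p)$. It is nonnegative because $Df+w$ has covariance $\Id+E$.

Integrating over $f$ first gives, for each $y\in\mathbb C^M$,
\[
\E p(y)=\E\gamma_{\Id+DD^H/T}(y),\qquad \E p(y)^2=\E\gamma_Q(y,y),\quad
Q=\Id+\frac1T\begin{pmatrix}DD^H&DD'^H\\D'D^H&D'D'^H\end{pmatrix}.
\]
In dimension $M$ or $2M$, the map $Q\mapsto\gamma_Q(y)$ is Lipschitz on $\{Q\succeq\Id\}$, uniformly in $y$. Indeed, its gradient has norm at most $C(1+r)e^{-r}$, where $r=y^HQ^{-1}y$. Thus $\E p(y)$ and $\E p(y)^2$ lie within $C\epsilon$ of $\gamma(y)$ and $\gamma(y)^2$, respectively. Consequently
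\[
\E\big(p(y)-\gamma(y)\big)^2\le C\epsilon\quad\text{for all }y.
\]
Both densities are at most $\pi^{-M}<1/e$, and $-x\log x$ increases on $[0,1/e]$. Hence $-p\log p\ge-\min(p,\gamma)\log\gamma$, and
\[
h(\gamma)-\E h(p)\le\int\E(\gamma-p)_+\log\frac1\gamma\,dy
\le\int\E|\gamma-p|^{1/2}\,\gamma^{1/2}\log\frac1\gamma\,dy\le C\epsilon^{1/4}.
\]
The last step uses $0\preceq E\preceq C\Id$. \hfill\IEEEQED

\section{Proof of Proposition~\ref{P1}}\label{aP1}

For $0\le t<\ell$, write $n=\ell-t$ and define
\[
m_t=\min_{R\succ0}\big\{J_t(B_0+nR/T)+nL(R)\big\}.
\]
We must compare $m_0$ with $J_\ell(B_0)$. Both $m_{\ell-1}$ and $J_\ell(B_0)$ lie in $[J_{\ell-1}(B_0),J_{\ell-1}(B_0)+C]$. For the former, test $R=\Id$ and use \eqref{gap}; for the latter, use Lemma~\ref{L3}. It remains to bound $|m_{\ell-1}-m_0|$.

\emph{Consequences of minimality.} Let $R$ attain $m_t$, and put $B=B_0+nR/T$ and $E=E_t(B)$. For a unit vector $a$, let $b=a^HR^{-1}a$. Comparing $R$ with $R+(T\delta/n)aa^H$ and using \eqref{gap}, we find
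\begin{equation}\label{touch}
0\le\Gamma_a(\delta)\le T\delta(1+a^HEa)-n\log(1+T\delta b/n)\qquad\text{for all }\delta>-n/(Tb).
\end{equation}
The right side is nonnegative and vanishes at $\delta=0$, so its derivative vanishes there. This says $b=1+a^HEa$ for every $a$, that is,
\begin{equation}\label{fp}
R^{-1}=\Id+E.
\end{equation}
In particular $B\preceq2\Id$ and $b\le C$. For $\delta>0$, \eqref{touch} now gives $\Gamma_a(\delta)\le CT^2\delta^2/n$. Lemma~\ref{L2} with $\delta=T^{-1/4}$ yields
\begin{equation}\label{eps}
\epsilon_t(B)\le CT^{3/4}/n.
\end{equation}

\emph{Comparison of neighbors.} For $k=n\pm1\ge1$, the matrix $nR/k$ is admissible in the definition of $m_{\ell-k}$, and it leaves $B$ unchanged. By \eqref{fp} and $\log x\le x-1$, the penalty changes by
\[
kL(nR/k)-nL(R)=(n-k)\log\det R+M\Big(k\log\frac kn+n-k\Big)\le(k-n)\log\det(\Id+E)+\frac Mn.
\]
For $t\le\ell-2$, take $k=n-1$. The first inequality of Lemma~\ref{L3} gives
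\[
m_{t+1}-m_t\le J_{t+1}(B)-J_t(B)-\log\det(\Id+E)+\frac Mn\le\frac Mn.
\]
For $t\ge1$, take $k=n+1$. By \eqref{dim}, the second inequality of Lemma~\ref{L3}, and \eqref{eps},
\[
m_{t-1}-m_t\le\log\det(\Id+E)-\big[J_t(B)-J_{t-1}(B)\big]+\frac Mn\le C\Big(\frac{T^{3/4}}n\Big)^{1/4}+\frac Mn.
\]
Summing each inequality over $t$ gives $|m_{\ell-1}-m_0|\le CT^{15/16}$. \hfill\IEEEQED

\section{Proof of Theorem~\ref{T2}}\label{aT2}

For $1/2\le\beta\le1$ and $0\preceq B\preceq\Id$, let
\[
u(\beta,B)=\min_{R\succ0}\Big\{\frac1\alpha\sum_gI_g(B+\beta R)+\beta L(R)\Big\}.
\]
Testing $R=\Id$ shows that the minimizers, here and in Proposition~\ref{P1} with $\ell=\lfloor\beta T\rfloor$, stay in a fixed compact subset of $\{R\succ0\}$. Hence $J_{\lfloor\beta T\rfloor}(B)/T\to u(\beta,B)$.

By Appendix~\ref{aT1}, the minimizer at $(1,0)$ is unique and equals $R_\star=(\Id+E_\star)^{-1}$, where $E_\star=G\mathcal E^\star/(\alpha\sigma_w^2)$. By compactness, all minimizers tend to $R_\star$ as $(\beta,B)\to(1,0)$.

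Fix a unit vector $a$ and a small $\delta>0$. Let $R_0$ and $R_\delta$ be minimizers at $(\beta,0)$ and $(\beta,\delta aa^H)$. Shifting each into the other problem gives
\[
\beta\big[L(R_\delta)-L(R_\delta+\delta aa^H/\beta)\big]\le u(\beta,\delta aa^H)-u(\beta,0)\le\beta\big[L(R_0-\delta aa^H/\beta)-L(R_0)\big].
\]
Since $\nabla L(R_\star)=-E_\star$, it follows that
\begin{equation}\label{slope}
\frac{u(\beta,\delta aa^H)-u(\beta,0)}\delta\longrightarrow a^HE_\star a\qquad\text{as }(\beta,\delta)\to(1,0).
\end{equation}
Together with \eqref{gap}, this gives $\liminf_K a^HE_T(0)a\ge a^HE_\star a$.

For the upper bound we show that a weak side channel has little effect on the MSE. Take $\beta=1-\sqrt\delta$, $\ell=\lfloor\beta T\rfloor$, $v=\sqrt\delta X^Ha+z$ and $\Ob_t=\Ob_{t,0}$. By the chain rule,
\[
\sum_{t=\ell}^{T-1}I(v;y_{t+1}\mid\Ob_t,f_{t+1})\le I(v;X)\le CT\delta.
\]
Choose $t\in[\ell,T-1]$ whose term is at most $C\sqrt\delta$. This term is the divergence $\mathrm{KL}(P\|Q)$, where $P$ is the law of $(\Ob_t,f_{t+1},v,y_{t+1})$, and $Q$ has the same conditional marginals but makes $v$ and $y_{t+1}$ independent given $(\Ob_t,f_{t+1})$. Put
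\[
\mu=\big(\E[X\mid\Ob_t,v]-\E[X\mid\Ob_t]\big)f_{t+1},\qquad\varphi=\Re[\mu^Hy_{t+1}].
\]
Then $\E_P\varphi=\Tr[E_t(0)-E_t(\delta aa^H)]$ and $\E_Q\varphi=0$. Under both laws $\E\varphi^2\le C$, since $\mu$ and $y_{t+1}$ have bounded fourth moments. For densities $p,q$ of $P,Q$, Cauchy--Schwarz and the standard bound $\int(\sqrt p-\sqrt q)^2\le\mathrm{KL}(P\|Q)$ give
\[
\Tr[E_t(0)-E_t(\delta aa^H)]=\int\varphi\,(\sqrt p+\sqrt q)(\sqrt p-\sqrt q)\le C\delta^{1/4}.
\]
Now use the monotonicity of $E_t$ in $t$, and then \eqref{gap} at $B=\delta aa^H$ with increment $-\delta$:
\[
a^HE_T(0)a\le a^HE_t(0)a\le a^HE_\ell(\delta aa^H)a+C\delta^{1/4}\le\frac{J_\ell(\delta aa^H)-J_\ell(0)}{T\delta}+C\delta^{1/4}.
\]
Let $K\to\infty$ and then $\delta\to0$. By \eqref{slope} and the lower bound, $E_T(0)\to E_\star$.

At $(t,B)=(T,0)$, this limit and \eqref{slope} show that $\lim_{\delta\to0}\lim_K\Gamma_a(\delta)/(T\delta)=0$. Lemma~\ref{L2} then gives $\epsilon_T(0)\to0$. Thus, in $L^1$,
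\[
\frac1TDD^H\to E_\star,\qquad\frac1T(D-D')(D-D')^H\to2E_\star.
\]
Multiplying by $\sigma_w^2T/N\to\alpha\sigma_w^2/G$ proves both claims. \hfill\IEEEQED

\end{document}
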